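# On the stationary references of exchange algorithms and the algebraic degree of the minimax error

Claude

*Autonomous unpublished manuscript*

An exchange algorithm maximizes the levelled error $\eta$, regarded as a function of a reference of $(n+1)$ points. Curtis and Powell (1966) described $\eta$ near a stationary reference, and we ask how many such references there are. We approximate a general polynomial $f$ of degree $d=n+k$ by polynomials of degree less than $n$, where $n\ge2$ and $k\ge1$. Both ends of the interval are kept in the reference, and the other points may be complex. We prove that the number of stationary references is at most
$$\binom{\lfloor (n-1)/2\rfloor+k}{k}\binom{\lfloor n/2\rfloor+k}{k},$$
with equality if $n$ is odd or $d$ is prime. We then consider the irreducible equation connecting the minimax error with the coefficients of $f$, when $f^{(n)}$ is positive on the interval. Its total degree is found for all $n$ and $k$. Its degree in the error is bounded in all cases, and is found exactly if $n$ is odd or $d$ is prime.

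## 1. Introduction

The theorems are given in Section 6, and are compared with earlier work in Section 7. Sections 2 to 5 express the problem as a set of polynomial equations, and examine the solutions for which $\eta$ is small.

## 2. Notation

The range is $0\le x\le1$, and $f(x)=\sum f_jx^j$ has degree $d=n+k$. The approximating polynomial $\phi$ has degree less than $n$, the error function is $e=f-\phi$, and $h^*$ is the minimax error. Until Theorem 4 we take $f_d=1$, so that
$$e(x)=x^d+c_1x^{d-1}+\dots+c_kx^n+\dots ,$$
where $c=(c_1,\dots,c_k)$ is prescribed. A statement holds for *general* $c$ if it holds outside a proper algebraic subset.

A reference consists of distinct points $x_0=0,x_1,\dots,x_{n-1},x_n=1$. It determines $\phi$ and $\eta$ through
$$e(x_i)=s_i\eta,\qquad s_i=(-1)^{n-i}. \tag{1}$$
Taking divided differences,
$$\eta=\frac{f[x_0,\dots,x_n]}{W},\qquad W=\sum_{i=0}^n\frac{s_i}{\prod_{j\ne i}(x_i-x_j)}. \tag{2}$$
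$W$ is positive for a real increasing reference. We admit complex points, provided that $W\neq0$, and we identify references that differ by a permutation of interior points having equal $s_i$. The numbers of interior points with $s_i=1$ and $s_i=-1$ are
$$\alpha=\lfloor (n-1)/2\rfloor,\qquad \beta=\lfloor n/2\rfloor .$$

A reference is *stationary* if $\partial\eta/\partial x_j=0$ for $0<j<n$. Curtis and Powell's Theorems 1, 3 and 4, whose proofs apply to complex points, give
$$\frac{\partial\eta}{\partial x_j}=\sigma_je'(x_j),\qquad\text{and, at a stationary reference,}\qquad \frac{\partial^2\eta}{\partial x_i\partial x_j}=\delta_{ij}\sigma_je''(x_j). \tag{3}$$
Here $\sigma_j=1/\{W\prod_{i\ne j}(x_j-x_i)\}$ is non-zero.

For $n=d-k\ge1$ we define
$$N(d,k)=\binom{\alpha+k}{k}\binom{\beta+k}{k},\qquad L(d,k)=d\,N(d,k)-\sum_{i=0}^{n-1}\binom{\lfloor i/2\rfloor+k}{k}^2, \tag{4}$$
and we let both be zero if $d\le k$. Note that $L(d,0)=0$. Further,
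$$\delta(d,k)=\sum_r\mu(r)N(d/r,k), \tag{5}$$
$$\Delta(d,k)=\sum_r\mu(r)\,r\,L(d/r,k)-L(d-1,k-1), \tag{6}$$
where $\mu$ is the Möbius function and $r$ runs over the odd divisors of $d$. $T_m$ is the Chebyshev polynomial of degree $m$.

## 3. The equations of a stationary reference

It is convenient to replace the end-point $x_n=1$ by an unknown $\ell$. Let $A$ and $B$ be the monic polynomials whose zeros are the interior points with $s_i=1$ and $s_i=-1$ respectively. By (3), a stationary reference with $\eta\ne0$ satisfies
$$e-\eta=A^2P,\qquad e+\eta=B^2Q,\qquad e'=d\,ABR, \tag{7}$$
where
$$P=(x-\ell)U,\ \ Q=xV\quad(n\text{ odd}),\qquad\quad P=x(x-\ell)U,\ \ Q=V\quad(n\text{ even}),$$
and $U,V,R$ are monic of degree $k$. Therefore
$$2A'P+AP'=d\,BR,\qquad 2B'Q+BQ'=d\,AR. \tag{8}$$

We call $Y=Y(d,k)$ the set of all solutions of (8). The $n+3k$ unknowns are $\ell$ and the coefficients of the monic polynomials $A,B,U,V,R$. Equations (8) imply that $B^2Q-A^2P$ is independent of $x$, so (7) defines $e$, $\eta$ and $c$ as polynomial functions on $Y$.

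We give $\ell$ the weight 1, and the coefficient of $x^{m-j}$ in a monic polynomial of degree $m$ the weight $j$. The leading terms of (8) agree identically. Hence (8) consists of homogeneous equations of weights $1,\dots,\beta+k$ and $1,\dots,\alpha+k$. The weight of $c_j$ is $j$, and that of $\eta$ is $d$.

A point of $Y$ is *regular* if $\eta\neq0$ and all the zeros of $ABPQ$ are simple. In this case (7) shows that $R$ has no zero in common with $ABPQ$.

## 4. Results assumed in proving the theorems

**(i)** Suppose that $M$ weighted homogeneous polynomials in $M$ variables, all weights being positive, vanish together only at the origin. Then they define a proper map, and the polynomial ring is a free module over the ring that they generate. Its rank is the product of their weights divided by the product of the weights of the variables. This is the number of solutions, counted with multiplicity, for any prescribed values of the polynomials. Adding terms of higher weight does not alter the multiplicity of the zero at the origin (Stanley, 1979; Arnold, Gusein-Zade and Varchenko, 1985, Section 12).

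**(ii)** Let $e(x,t)$ be analytic, and let $e(x,t_0)$ have a zero of order $m$ at $z$. Then near $(z,t_0)$ there is an analytic change of variable $u=u(x,t)$, with $u(z,t_0)=0$, such that
$$e=u^m+b_2(t)u^{m-2}+\dots+b_m(t).$$
The $b_j$ are analytic and vanish at $t_0$ (Levinson, 1960; Arnold *et al.*, 1985, Section 8).

**(iii)** The only monic polynomial of degree $m$ that can satisfy $m^2(q^2-\eta^2)=(u^2-\rho^2)q'^2$ is $q(u)=2^{1-m}\rho^mT_m(u/\rho)$, which is a polynomial in $u$ and $\rho^2$. This follows on differentiating, which gives Chebyshev's equation.

**(iv)** Let $D$ be monic of degree $2k+2\geq4$, with simple zeros, and let $G^2-DH^2=1$ have a non-constant polynomial solution. The non-constant $G$ of least degree, $G_0$, is unique up to sign and is called *primitive*. Every other is $\pm T_r(G_0)$, and $r$ is constant along any continuous family of solutions of fixed degree. The zeros of $D$ form two classes, according as $G_0=1$ or $G_0=-1$. If the degree of $G_0$ and the unordered sizes of the classes are prescribed, the polynomials $D$ that occur form a connected complex manifold, on which $\pm G_0$ varies analytically. See Bogatyrëv and Gendron (2023, Theorems 1.2, 2.1 and 3.1); they factor out the affine group, which is connected.

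## 5. The solutions for small $\eta$

In this section $n\ge1$ and $k\ge1$, except that Lemma 1 also holds for $k=0$.

**Lemma 1**

If $\eta=0$ at a point of $Y$, then $e(0)=0$ and $e$ has at most $k+1$ distinct zeros. If also $c=0$, the point is the origin.

*Proof.* By (7), $e(0)=0$ and $(e'/e)^2=d^2R^2/(PQ)$. Every zero of $e$ is a double pole of the left-hand side, and $PQ$ has degree $2k+2$. This proves the first statement.

If $c=0$, the distinct non-zero zeros $z_i$, with multiplicities $m_i$, satisfy $\sum m_iz_i^j=0$ for $j=1,\dots,k$. There are at most $k$ of them, so Vandermonde's determinant shows that there are none. Thus $e=x^d$, and all the unknowns vanish. ∎

We may therefore apply (i) to the $n+3k$ polynomials given by (8), $c$ and $\eta$. The coordinate ring of $Y$ is a free module over $\mathbb C[c,\eta]$, of rank
$$\frac{(\alpha+k)!\,(\beta+k)!\;k!\;d}{\alpha!\,\beta!\,(k!)^3}=d\,N(d,k). \tag{9}$$
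In particular, every component of $Y$ has dimension $k+1$ and covers the space of $(c,\eta)$.

Let $\Phi(\ell,c,\eta)$ be the characteristic polynomial of multiplication by $\ell$ in this module. It is monic of degree $dN$ in $\ell$, and homogeneous of weight $dN$. Its roots are the values of $\ell$ at the points of $Y$ over $(c,\eta)$.

The next lemma describes these points when $e$ is close to a polynomial
$$e_0=x^{m_0}\prod_{i=1}^k(x-z_i)^{m_i},\qquad m_i\ge1, \tag{10}$$
whose zeros $z_0=0,z_1,\dots,z_k$ are distinct. Given $\eta\ne0$, a *choice* for (10) is made as follows.

* For each $i$ take $\rho_i$ such that $\rho_i^{m_i}=\pm2^{m_i-1}\eta$. For $i\ge1$ we do not distinguish $\rho_i$ from $-\rho_i$.
* Call $\pm\rho_i$ the *ends* of the $i$th cluster. The *sign* of an end $\rho$ is $\rho^{m_i}/(2^{m_i-1}\eta)$. The end $\rho_0$ must have sign $s_0$.
* Mark one further end, of sign $+1$. Exactly half of the remaining $2k$ ends must have sign $+1$.

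**Lemma 2**

Let $c$ be close to the leading coefficients of (10), and let $\eta\ne0$ be small. The points of $Y$ over $(c,\eta)$ at which $e$ is close to $e_0$ are regular, and correspond one to one to the choices. If the marked end is in the $i$th cluster, $\ell$ is close to $z_i$. If $i=0$, then $\ell=\gamma\rho_0(1+o(1))$, where $\gamma\neq0$ depends only on $e_0$.

*Proof.* Apply (ii) at each $z_i$, the parameters being the coefficients of $e$. We obtain $e=q_i(u_i)$, where $q_i$ is monic of degree $m_i$ and lacks its second term. Let $\zeta_i$ be the zero of $u_i$.

The $\zeta_i$ and the coefficients of the $q_i$ are $d$ local coordinates for $e$. For if a variation $\dot e$ of $e_0$ leaves them stationary, then $\dot e=m_iu_i^{m_i-1}\dot u_i$ with $\dot u_i(z_i)=0$. Thus $\dot e$ has $d$ zeros, and so it vanishes.

Now take a point of $Y$ of the stated kind. $e'$ has $\sum(m_i-1)=n-1$ zeros near the $z_i$. They are precisely the zeros of $AB$, because $AB$ divides $e'$, has degree $n-1$, and vanishes only where $e=\pm\eta$. If a zero of $e-\eta$ has order $a$ in $A$ and order $b$ in $P$, it follows that $2a+b-1=a$, so $a+b=1$. The same applies to $e+\eta$, so the point is regular.

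Hence $q_i'^2$ divides $q_i^2-\eta^2$, and (iii) gives
$$q_i(u)=2^{1-m_i}\rho_i^{m_i}T_{m_i}(u/\rho_i). \tag{11}$$
The zeros of $PQ$ are the points $u_i=\pm\rho_i$, and the value of $e/\eta$ at each is the sign of that end. Putting $\rho_0=u_0(0)$ and marking the end at $x=\ell$, we obtain a choice.

Conversely, given a choice, define the $q_i$ by (11). The $\zeta_i$ must make $u_0(0)=\rho_0$ and give $e$ the leading coefficients $c$. When all the $\rho_i$ are zero we have $e=\prod(x-\zeta_i)^{m_i}$, and these conditions prescribe $\zeta_0$ and the sums $\sum m_i\zeta_i^j$, $j=1,\dots,k$. Their Jacobian at $e_0$ is non-singular, by Vandermonde's determinant, so the $\zeta_i$ are determined uniquely. The conditions on the signs then give (7).

The last assertion follows from $u_0(0)=\rho_0$ and $u_0(\ell)=-\rho_0$. ∎

**Lemma 3**

The regular points are dense in $Y$, and each has multiplicity one over $(c,\eta)$.

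*Proof.* For general $c$, the polynomial $e$ cannot have both $e(0)=0$ and fewer than $k+1$ distinct zeros, since such polynomials depend on fewer than $k$ parameters. By Lemmas 1 and 2, all points over $(c,\eta)$ are then regular if $\eta\ne0$ is small. Thus every component contains regular points, and density follows.

At a regular point, consider a first order variation that preserves (8), $c$ and $\eta$. Then $\dot e$ has degree less than $n$, and by (7) it vanishes at the $n$ zeros of $xAB$. Therefore $\dot e=0$, so
$$2\dot AP+A\dot P=2\dot BQ+B\dot Q=0.$$
As the zeros of $ABPQ$ are simple, all the variations vanish. ∎

We write $c^*=(1,0,\dots,0)$, and we need the following remark.

(R) If $e_0$ has leading coefficients $c^*$, vanishes at 0, and has at most $k$ distinct zeros, then $e_0=x^{d-1}(x+1)$.

Indeed the relations $\sum m_iz_i^j-(-1)^j=0$, $j=1,\dots,k$, involve at most $k$ distinct non-zero numbers, so Vandermonde's determinant applies again.

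**Lemma 4**

(a) For general $c$, $\Phi(\ell,c,0)$ has $L(d,k)$ non-zero roots.

(b) For general $c$, $\Phi(0,c,\eta)$ has a zero of order $\binom{\alpha+k}{k}^2$ at $\eta=0$.

(c) $\Phi(\ell,c^*,0)$ has $L(d,k)-L(d-1,k-1)$ non-zero roots.

*Proof.* For given $m=(m_0,\dots,m_k)$, the zeros in (10) satisfy
$$\prod_{i=1}^k(1-z_it)^{m_i}=1+c_1t+\dots+c_kt^k+O(t^{k+1}). \tag{12}$$
By (i) there are $k!$ solutions, and for general $c$ they are simple. Each $e_0$ is obtained from $k!$ labellings of its zeros. Therefore we may count points by adding the numbers of choices over all ordered $m$.

An unmarked cluster of size $m$ allows $m$ pairs $\pm\rho$. If $m$ is odd, the ends have opposite signs. If $m$ is even, both are positive in half the cases, and both are negative in the others. Let $t$ record the size, and let $y$ record half the sum of the signs. The generating function is
$$\Gamma=\sum_{m\text{ odd}}mt^m+\tfrac12(y+y^{-1})\sum_{m\text{ even}}mt^m=\frac{t(1+ty)(1+t/y)}{(1-t^2)^2}.$$
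By Euler's transformation of the hypergeometric series, the term of $\Gamma^k$ that is independent of $y$ is
$$\frac{t^k}{(1-t^2)^{2k}}\sum_i\binom ki^2t^{2i}=\sum_{j\ge0}S_jt^{k+2j},\qquad S_j=\binom{j+k}{k}^2-\binom{j+k-1}{k}^2 .$$

If the marked end is in cluster 0, the signs of the other clusters must balance. Hence $m_0=n-2j$, where $0\le j\le\alpha$, and there are $m_0$ values of $\rho_0$. We conclude that
$$(n-2j)S_j\ \text{ roots of }\Phi\text{ have the exact order }\ |\eta|^{1/(n-2j)},\qquad 0\le j\le\alpha, \tag{13}$$
while the other roots have non-zero limits as $\eta\to0$. Now (a) and (b) follow from
$$\sum_{j=0}^\alpha(n-2j)S_j=\sum_{i=0}^{n-1}\binom{\lfloor i/2\rfloor+k}{k}^2,\qquad \sum_{j=0}^\alpha S_j=\binom{\alpha+k}{k}^2 .$$

For (c), let $w(m)$ be the number of choices whose marked end is in cluster 1, so that $L(d,k)=k\sum_mw(m)$. The non-zero roots in (a) are the numbers $z_1$, taken over all $m$ and all solutions of (12), each counted $w(m)/(k-1)!$ times.

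Let $c\to c^*$. By (R), a solution with $z_1\to0$ tends to one in which $z_i=-1$ for a single $i\ge2$, for which $m_i=1$, the other $z$'s being zero. To find its multiplicity, write the product (12) as $(1-z_it)\sum a_jt^j$. Eliminating $z_i=a_1-1$ leaves
$$a_{j-1}+(a_j-a_1a_{j-1})=0,\qquad j=2,\dots,k.$$
Here $a_j$ is homogeneous of degree $j$ in the other $k-1$ unknowns, and $a_1,\dots,a_{k-1}$ vanish together only at the origin. So the multiplicity is $(k-1)!$, by (i).

The number of roots that tend to zero is therefore $(k-1)\sum_{m_k=1}w(m)$. A cluster of size one allows just one pair of ends, and they have opposite signs. Deleting it shows that this number is $L(d-1,k-1)$. ∎

**Lemma 5**

If $F$ is a factor of $\Phi$, the total degree of $F(1,c,\eta)$ is the number of non-zero roots of $F(\ell,c^*,0)$.

*Proof.* Put $c_1=1$, and let $\tau$ be the greatest of $|\eta|^{1/(d-1)}$ and the numbers $|c_j|^{1/(j-1)}$, $2\le j\le k$. We first show that the roots of $\Phi$ that tend to zero with $\tau$ are $O(\tau)$.

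If this is false, there is a convergent sequence of points of $Y$ with $\eta\neq0$, $\ell\to0$ and $\tau/\ell\to0$. If the limit of $e$ has $k+1$ distinct zeros, Lemma 2 gives $\ell=O(|\eta|^{1/m_0})=O(\tau)$, which is a contradiction.

Otherwise the limit is $x^{d-1}(x+1)$, by (R). Then $U$ and $V$ each have one zero tending to $-1$, and $R$ has one tending to $-(d-1)/d$. Remove these three linear factors. All remaining zeros of $A,B,P,Q,R$ tend to zero; let $\epsilon\ge|\ell|$ be their greatest modulus.

Replace $x$ by $\epsilon x$, make the polynomials monic again, and take a convergent subsequence. The limit of (8) is the same system with $d-1$ in place of $d$. We obtain a point of $Y(d-1,k-1)$, other than the origin, whose error function is $\lim\epsilon^{1-d}e(\epsilon x)$. Its prescribed coefficients are $\lim\epsilon^{1-j}c_j=0$, and its levelled error is $\lim\epsilon^{1-d}\eta=0$. This contradicts Lemma 1.

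Now $F$ is homogeneous, of weight $\omega$ say, and may be taken monic of degree $\omega$ in $\ell$. Let $F(\ell,c^*,0)$ have $M$ zero roots. By the estimate just proved, multiplying $\ell$ by $t$, $c_j$ by $t^{j-1}$ and $\eta$ by $t^{d-1}$ makes $F=O(t^M)$.

A term of $F$ whose degree in $(c,\eta)$ is $b$ acquires the factor $t^{\omega-b}$. Homogeneity ensures that no terms are merged on putting $c_1=1$ or $\ell=1$. Hence $b\le\omega-M$, and equality holds for the term $\ell^Mc_1^{\omega-M}$. ∎

## 6. The theorems

We now suppose that $n\ge2$ and $k\ge1$, and write $N$ for $N(d,k)$.

**Theorem 1**

For general $f$, the second derivative matrix of $\eta$ is non-singular at every stationary reference. The number $\nu$ of these references is independent of $f$, and satisfies
$$\binom{\alpha+k}{k}^2\le\nu\le N. \tag{14}$$
In particular, $\nu=N$ if $n$ is odd.

*Proof.* If $\eta=0$ at a stationary reference, $e$ is divisible by $x(x-1)\prod_{0<j<n}(x-x_j)^2$. It then depends on at most $(n-1)+(d-2n)=k-1$ parameters, so this does not occur for general $c$. Hence every stationary reference gives a point of $Y$ with $\ell=1$.

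The map $(\ell,c,\eta)$ sends each component of $Y$ onto an irreducible hypersurface $F_i=0$, with some finite degree $\kappa_i$. By Lemma 3, $\Phi=\prod F_i^{\kappa_i}$. Therefore the number of points of $Y$ over a general $(\ell,c)$ is the degree of $\Phi$ in $\eta$. These points are regular, and depend analytically on $c$. By homogeneity we may take $\ell=1$.

Each such point is a reference, because $W\ne0$. To see this, differentiate (1) with respect to $c_k$. The end-points are fixed and $e'$ vanishes at the other points, so $\dot e(x_i)=s_i\dot\eta$. As $\dot e$ is monic of degree $n$, its $n$th divided difference gives $1=\dot\eta W$.

Regularity gives $e''(x_j)\neq0$ at the interior points, so the matrix in (3) is non-singular. We have shown that
$$\nu=\deg_\eta\Phi. \tag{15}$$
The upper bound follows because $\Phi$ has weight $dN$, and the lower bound follows from Lemma 4(b). They coincide when $n$ is odd. ∎

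The coefficient of $\eta^N$ in $\Phi$ is the constant $\Phi(0,0,1)$. Therefore $\nu<N$ if and only if $Y$ has a point with $\ell=0$, $c=0$ and $\eta\ne0$. We call such a point *exceptional*.

**Theorem 2**

Let $n$ be even. Then $\nu=N$ if $n=2$, if $k=1$, or if $d$ is a power of a prime $p$ that does not divide $\binom{\alpha+k}{k}$. The last condition holds whenever $d$ is prime. Further, $\nu/N\to1$ if one of $n$ and $k$ is fixed and the other tends to infinity.

*Proof.* At an exceptional point $P=x^2U$ and $B(0)\neq0$, so (8) gives $R=xR_1$, where $R_1$ has degree $k-1$. Thus
$$e(0)=\eta,\qquad e'/d=xABR_1=x^{d-1}+(\text{terms of degree at most }n-2). \tag{16}$$

If $n=2$, (16) gives $e+\eta=x^d+2\eta$, which has no double zero.

If $k=1$, then $d^2(e^2-\eta^2)=e'^2UV$. By (iii), and because $c_1=0$ and $d$ is odd, $e$ is an odd function. This contradicts $e(0)=\eta$.

In the third case, extend the $p$-adic absolute value to $\mathbb C$. Scale $x$ so that the largest zero of $e'$ has absolute value one; there is a non-zero zero because $B(0)\ne0$. The coefficients of $e'/d$ are then integral. Since $|d/j|_p<1$ for $0<j<d$, integration gives $e-\eta\equiv x^d$ in the residue field.

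It follows that the zeros of $A$ reduce to 0. Those of $B$ satisfy $x^d\equiv-2\eta$, so they all reduce to one element $\zeta$. Reversing the coefficients in (16), we find
$$(1-\zeta t)^\beta\tilde R(t)\equiv1+O(t^{k+1}),$$
where $\tilde R$, the reversal of $R_1$, has degree less than $k$. The coefficient of $t^k$ in $(1-\zeta t)^{-\beta}$ must therefore vanish, and it equals $\binom{\alpha+k}{k}\zeta^k$. Hence $\zeta=0$ and $\tilde R\equiv1$. All zeros of $e'$ now reduce to 0, contrary to the scaling.

Finally, (14) gives $\nu/N\ge\beta/(\beta+k)$, which proves the limit for fixed $k$. For fixed $n$, $\nu$ is a non-decreasing function of $k$, because non-singular stationary references persist when a small term of higher degree is added to $f$. We have $\nu=N$ whenever $d$ is prime, $N$ is a polynomial in $k$, and the ratio of consecutive primes tends to one. The limit follows. ∎

Not every stationary value of $\eta$ need be algebraically conjugate to the minimax error. At a regular point of $Y$, $G=e/\eta$ satisfies the equation in (iv) with $D=PQ$ and $H=AB/\eta$. It takes both the values $\pm1$ at zeros of $D$, so
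$$e=\eta\,T_r(G_0)\qquad\text{with } r \text{ odd}, \tag{17}$$
the sign of $G_0$ being chosen suitably. By (iv), $r$ is constant on the regular points of each component. Let $Y_1$ be the union of the components with $r=1$, and let $\Phi_1$ be the corresponding factor of $\Phi$, monic in $\ell$.

**Theorem 3**

$\Phi_1$ has rational coefficients and is irreducible over $\mathbb C$. Its weight is $d\,\delta(d,k)$, and the total degree of $\Phi_1(1,c,\eta)$ is $\Delta(d,k)$.

*Proof. The degrees.* In (17) write $G_0=g/\theta$, where $g$ is monic of degree $d/r>k$. Then $\theta^r=2^{r-1}\eta$, and $g-\theta$ and $g+\theta$ are $P$ and $Q$ multiplied by squares. We obtain a point of $Y_1(d/r,k)$ with the same $\ell$. Conversely such a point gives a point of $Y(d,k)$, because $T_r(y)\mp1$ is $(y\mp1)$ multiplied by a square.

Since $e-g^r$ has degree at most $d-2d/r<n$, the leading coefficients $c'$ of $g$ satisfy
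$$1+\sum c_jt^j=\Big(1+\sum c'_jt^j\Big)^r+O(t^{k+1}).$$
This is an invertible polynomial substitution. Therefore, indicating the degree by a superscript,
$$\Phi(\ell,c,\eta)=\prod_r\ \prod_{\theta^r=2^{r-1}\eta}\Phi_1^{(d/r)}(\ell,c',\theta). \tag{18}$$
Comparing degrees in $\ell$ and applying Möbius inversion, the weight of $\Phi_1$ is $d\,\delta(d,k)$. In the same way Lemma 4(a) shows that, for general $c$, $\Phi_1(\ell,c,0)$ has $\sum\mu(r)\,r\,L(d/r,k)$ non-zero roots.

As $c\to c^*$, exactly $L(d-1,k-1)$ of the non-zero roots of $\Phi(\ell,c,0)$ tend to zero, by Lemma 4(c). None of them belongs to a factor with $r>1$. For on such a factor $e_0=g^r$, so the limit of $e_0$ is not $x^{d-1}(x+1)$, and by (R) its $k+1$ zeros remain distinct. Lemma 5 now gives the total degree (6).

*The irreducibility of $Y_1$.* Let $\mathcal D$ be the connected manifold in (iv) for the degree $d$ and the class sizes $\deg P$ and $\deg Q$. Call an ordered pair of distinct zeros of $D$ *admissible* if they lie in different classes ($n$ odd), or both lie in the larger class ($n$ even).

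On translating the first zero to 0 and calling the second $\ell$, we obtain a point of $Y$. Every regular point of $Y_1$ arises in this way. It is therefore enough to show that closed paths in $\mathcal D$ permute the admissible pairs transitively.

For monic polynomials with $c_1=0$ and simple critical points, the critical values are local coordinates. This is because a variation of degree $d-2$ cannot vanish at $d-1$ points. Also, by (i), bounded critical values give bounded coefficients, since only $x^d$ has all its critical values zero.

Start from the monic Chebyshev polynomial, whose critical values are $\pm\eta_0$. Keep the first $k$ of them, counted from the left, and change the other $n-1$ to $\pm\eta$, where $\eta$ decreases from $\eta_0$ to zero. Neighbouring critical values retain opposite signs, so the critical points remain real and simple.

For $0<\eta<\eta_0$, the real set $|e|\le\eta$ consists of $k$ short intervals, on which $e$ is monotone, followed by one long interval. Their ends are the zeros of a polynomial $D$. It belongs to $\mathcal D$, because $r>1$ in (17) would put a critical point inside each short interval. We use three kinds of closed path.

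(a) When $\eta$ is near $\eta_0$, let the $k$th critical value circle once around the nearby number $\pm\eta$. This interchanges the left end of the long interval with the adjacent end of the last short interval, and fixes the other zeros of $D$.

(b) As $\eta\to0$, Rolle's theorem shows that any limit of $e$ has one $n$-fold zero and $k$ simple zeros. After a translation we may use the coordinates in the proof of Lemma 2, with $m=(n,1,\dots,1)$. Moving $\zeta_1,\dots,\zeta_k$ within the left half-plane, we permute the short intervals arbitrarily. The signs of their ends are preserved, and the ends of the long interval return to their places.

(c) In the same coordinates, keep the $\zeta_i$ fixed and let $\rho_0$ make a half turn, with $\eta$ proportional to $\rho_0^n$. This interchanges the ends of the long interval. It interchanges the ends of every short interval if $n$ is odd, and fixes them if $n$ is even.

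Consider the left end of the long interval, together with the $k$ ends of short intervals that are in its class. Paths (a) and (b) give every permutation of these $k+1$ zeros, the others being fixed. If $n$ is even, (c) extends this to every permutation of the larger class. If $n$ is odd, (c) interchanges the classes, so each class can be permuted independently. In both cases the action on admissible pairs is transitive.

*The irreducibility of $\Phi_1$.* It follows that $\Phi_1$ is a power of an irreducible polynomial. Consider the $n$ roots in (13) with $j=0$. They belong to a single $e_0$, with $m=(n,1,\dots,1)$, and they are distinct by Lemma 2. They differ in order of magnitude from all the other roots, so they are simple. They belong to $\Phi_1$, because $e_0$ is not an $r$th power for any $r>1$. Hence $\Phi_1$ is irreducible.

Its coefficients are rational because $Y_1$ is preserved by every automorphism of $\mathbb C$. ∎

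**Theorem 4**

Let $\Omega$ be the set of real polynomials of degree $d$ for which $f^{(n)}>0$ on $[0,1]$. There is an irreducible homogeneous polynomial $\Psi$ with rational coefficients, unique apart from a constant factor, such that
$$\Psi(h^*,f_n,\dots,f_d)=0\qquad\text{for all }f\in\Omega .$$
Its total degree is $\Delta(d,k)$. Its degree in $h^*$ is at most $\delta(d,k)$, with equality if $n$ is odd, and in the cases of equality listed in Theorem 2.

*Proof.* By Rolle's theorem, $e'$ has at most $n-1$ zeros in $[0,1]$. Therefore the alternating set of the minimax error consists of the two end-points and exactly $n-1$ interior points, and these are all the zeros of $e'$ in the interval. It is a stationary reference, and (2) shows that $\eta=h^*$. Dividing by $f_d$, we obtain a point of $Y$ with $\ell=1$, which is regular for general $f$.

Suppose that $r\ge3$ in (17). The zeros of $G_0-\cos(\pi/r)$ are multiple zeros of $e^2-\eta^2$, so they are interior points of the reference. By the Gauss–Lucas theorem, all zeros of $G_0'$ lie in $(0,1)$.

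A zero of $R$ is a critical point of $e$ at which $e\ne\pm\eta$. As all critical values of $T_r$ are $\pm1$, it is a zero of $G_0'$. It is therefore an $n$th zero of $e'$ in $(0,1)$, which is impossible. Hence $r=1$.

It follows that
$$\Psi(h,f_n,\dots,f_d)=f_d^{\,\Delta}\,\Phi_1(1,c,h/f_d),\qquad c_j=f_{d-j}/f_d,$$
vanishes at $h=h^*$ for general $f\in\Omega$, and by continuity for all $f\in\Omega$. By Theorem 3, $\Psi$ is an irreducible homogeneous polynomial of degree $\Delta$. Since $\Omega$ is open, $\Psi$ divides every polynomial that vanishes on the graph of $h^*$, which proves uniqueness.

Finally, $\Phi_1$ has weight $d\delta$. So its degree in $\eta$ is at most $\delta$, with equality if $\Phi_1(0,0,1)\neq0$. This holds whenever $\Phi(0,0,1)\ne0$, that is, whenever $\nu=N$. ∎

## 7. Discussion of the theorems

Theorem 1 complements the local analysis of Curtis and Powell. For a general real polynomial there are at most $N$ stationary references containing both end-points at which an ascent of $\eta$ can come to rest. At each of them the diagonal matrix (3) is non-singular.

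Theorem 4 gives the algebraic degree of the minimax problem, in the sense used in optimization by Nie and Ranestad (2009). Some values of $(\delta,\Delta)$ follow.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $n=3$ | (4, 10) | (9, 24) | (16, 44) |
| $n=5$ | (8, 32) | (36, 161) | (100, 470) |
| $n=7$ | (16, 84) | (99, 618) | (400, 2658) |

For instance, the error of the best quartic approximation to a polynomial of degree seven in $\Omega$ is an algebraic function of degree 36 of the coefficients.

The closest earlier work concerns $k=1$, which is the problem that Zolotarev (1877) solved by elliptic functions. Algebraic solutions are discussed by Sodin and Yuditskii (1995). They were made explicit for $d\le5$ by Malyshev (2003), and for $d\le12$ by Rack and Vajda (2019a). Vajda (2020) studied the degrees of the resulting equations by symbolic computation up to $d=16$.

We claim no novelty for the values of $\delta$ when $k=1$, which are $2,4,6,8,12,16,18,24,30$ for $d=3,\dots,11$. The explicit sextic solution of Rack and Vajda (2019b) provides a check. Their parameter satisfies an equation of degree 8, and their leading coefficient has 32 poles on the parameter curve, in agreement with the table. Filipović *et al.* (2026) have calculated minimal polynomials for low degree approximations to certain algebraic functions. We know of no earlier formula for $\nu$, $\delta$ or $\Delta$ that covers arbitrary $k$.

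The connection between minimax polynomials and the equation in (iv) is classical; see Bogatyrev (2012). The connectedness theorem of Bogatyrëv and Gendron is essential to the irreducibility in Theorem 3, although Theorems 1 and 2 do not use it. Counting polynomials by weighted degrees is familiar from the Lyashko–Looijenga map, in which the critical values are prescribed (Lando and Zvonkin, 2004). Here the leading coefficients are prescribed instead. The count is possible because the factored equations (8), unlike the identity $B^2Q-A^2P=2\eta$ alone, have no excess solutions at $\eta=0$.

There are two limitations. First, we have not treated references that omit an end-point. Secondly, we have not proved that $\nu=N$ for every even $n$, though we know of no exceptional point.

The second question appears to be arithmetical. Modulo 83, the polynomial $x^7-5x^3+4x^2$ has the critical points 0 and 1 with value 0, and the critical points 18 and 27 with value 21. This gives an exceptional point for $n=4$, $d=7$ in that characteristic, although by Theorem 2 there is none over $\mathbb C$. For odd $n$ no such example can occur, since $\ell=0$ gives $\eta=e(0)=-\eta$. The total degree in Theorem 4 does not depend on the answer to this question.
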